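# ON THE PROPORTION OF SAMPLE SIZES AT WHICH ADAPTIVE INFERENCE FOR AN ENDPOINT IS POSSIBLE

Claude

*Autonomous unpublished manuscript*

A distribution has a tail which varies regularly at its finite endpoint, with unknown index $k+1>2$. No second order condition is assumed. We give a rule for choosing the number of extremes which attains the order of the best bias–variance bound, outside a set of sample sizes of arbitrarily small upper logarithmic density. We also give confidence intervals whose length exceeds that bound by at most a logarithmic factor, and whose coverage is asymptotically exact along a set of sample sizes of lower logarithmic density at least $2/(k+1)$. These sets depend on the distribution. No interval with nearly root-$n$ length at every pure power law can guarantee a larger proportion. We determine the corresponding optimal proportion for slower rates and under Hall's remainder condition.

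**1. Introduction and summary.** Let $F$ be a distribution function with finite upper endpoint $\theta$, and suppose that
$$1-F(\theta-x)=x^{k+1}L(x),\qquad x>0, \tag{1}$$
where $k>1$ and $L$ is slowly varying at zero. The largest of $n$ independent observations misses $\theta$ by an amount of order $a_n=\theta-F^{-1}(1-1/n)$. Estimators built from a fixed number of extremes, such as those of Cooke (1979), have errors of the same order. Hall (1982) did better by fitting the *pure power law*
$$1-F(\theta-x)=cx^{k+1}\quad\text{for all small }x \tag{2}$$
to the $r$ largest observations, with $r\to\infty$. To prove asymptotic normality he replaced (1) by
$$1-F(\theta-x)=cx^{k+1}\{1+O(x^\ell)\},\qquad \ell>0, \tag{3}$$
and he needed information about $\ell$ to choose $r$. Balancing bias and variance under (3) gives the rate $n^{-\eta_\ell}$, where
$$\eta_\ell=(1+\ell)/(k+1+2\ell).$$
This leaves two questions. How should $r$ be chosen, and how much of the improvement is available under (1) alone?

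Later likelihood theory retains a second order condition; see Smith (1987), Drees, Ferreira and de Haan (2004) and Wang, Peng, Qi and Xu (2019). So does the bootstrap choice of $r$ by Ferreira, de Haan and Peng (2003). For the tail index, Carpentier and Kim (2015) and Boucheron and Thomas (2015) adapt to bounds like (3) at the price of a power of $\log\log n$, which is unavoidable in the minimax sense. Lederer, Sabourin and Taheri (2025) obtain bounds of that type under regular variation alone.

Confidence intervals are harder. Uniformly valid intervals cannot in general adapt their length (Low, 1997; Carpentier and Kim, 2014). The known remedies include excluding some distributions (Giné and Nickl, 2010; Carpentier and Kim, 2014), imposing a shape (Cai, Low and Xia, 2013), and returning to a fixed number of extremes (Müller and Wang, 2017).

We keep every distribution satisfying (1), and ask instead *at how many sample sizes* an adaptive procedure can be right. Accuracy changes appreciably only when $n$ is multiplied, so we count on the logarithmic scale. The *proportion* of a set $\mathcal N$ of sample sizes will mean its lower logarithmic density,
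$$\liminf_{N\to\infty}\ (\log N)^{-1}\sum_{n\in\mathcal N,\ n\le N}n^{-1}.$$

In Section 2 we choose $r$ from the data, without tuning constants. Along sets of proportion arbitrarily close to one, the resulting estimator attains the order of the best bias–variance bound for the given $F$, with no logarithmic penalty. In Section 3 we obtain a central limit theorem with Hall's variance. Section 4 contains matching lower bounds.

The main conclusion is as follows. Suppose an interval is required to have length at most $n^{-\beta+o(1)}$ at every pure power law, where $1/(k+1)<\beta\le\frac12$. Then the largest proportion of sample sizes at which its coverage can be guaranteed is exactly
$$\frac1{(k+1)\beta}\quad\text{under (1)},\qquad\qquad \min\Big(1,\frac{\eta_\ell}{\beta}\Big)\quad\text{under (3)}.$$
For $\beta=\frac12$ these proportions are $2/(k+1)$ and $2\eta_\ell$, and one procedure attains them for all $k>1$ and all $\ell$. Our limits are taken with $F$ fixed, and the favourable sample sizes depend on $F$. We do not claim uniform coverage, and we do not treat $k\le1$.

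The reason for the result is that a departure from the power law does harm only until the sample is large enough to reveal it. It then forces the threshold upwards, and the threshold cannot rise faster than the sample maximum in the long run. We make this quantitative with the counting lemma of Pliss (1972) and the covering argument of the Hardy–Littlewood maximal inequality. The comparison of thresholds descends from Lepski (1990). Related in spirit are bands which cover at most points (Cai, Low and Ma, 2014) and the prediction of arbitrary sequences at selected times (Drucker, 2013). All proofs are in Section 5.

As in Hall (1982), we write $\nu=1/(k+1)$ and denote the order statistics by $X_{n1}\le\dots\le X_{nn}$. Thus $\eta_0=\nu<\frac12$. Put $T=\lfloor\log n\rfloor$, $j_0=\lceil\log T\rceil$ and $\log_+x=\log\max(x,1)$. A statistic whose formula is undefined may be given any value, unless one is specified.

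**2. Point estimation, with $k$ and $L$ unknown.** For $t>0$ let $Q(t)=F^{-1}(1-e^{-t})$ and $q(t)=\theta-Q(t)$. We call $t$ the *level*; about $ne^{-t}$ observations lie above $Q(t)$. Under (2), $Q$ eventually coincides with a member of
$$\mathcal P=\{t\mapsto\vartheta-ae^{-\mu t}:\ \vartheta\in\mathbb R,\ a>0,\ \mu>0\}.$$
For a function $g$ on an interval $I$, let $\operatorname{dist}(g,I)=\inf_{P\in\mathcal P}\sup_I|g-P|$.

The empirical version of $Q$ is $Q_n(t)=X_{n,n-r(t)+1}$, where $r(t)=\lceil ne^{-t}\rceil$. Given an integer $j$, put $Z_l=Q_n(j+l)$ for $l=1,2,3$. Passing a member of $\mathcal P$ through these three values gives estimators of the type introduced by Pickands (1975):
$$\tilde\theta_j=Z_1+\frac{(Z_2-Z_1)^2}{2Z_2-Z_1-Z_3},\qquad \tilde\nu_j=\log\frac{Z_2-Z_1}{Z_3-Z_2}.$$
The bias and the sampling error of $\tilde\theta_j$ are controlled respectively by
$$B(j)=\operatorname{dist}(Q,[j,\infty))\qquad\text{and}\qquad \sigma_n(j)=q(j)(e^j/n)^{1/2};$$
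see (12) below. Someone who knew $F$ could therefore achieve the accuracy
$$\psi_n=\min_{j_0\le j\le T}\{B(j)+\sigma_n(j)\}.$$
The restriction $j\ge j_0$ allows the use of about $n/\log n$ extremes. Define
$$\eta(F)=\liminf_{n\to\infty}\ \log(1/\psi_n)/\log n.$$
We check in Section 5 that under (1),
$$\psi_n=o(a_n)\qquad\text{and}\qquad \nu\le\eta(F)\le\tfrac12. \tag{4}$$
Moreover $\psi_n=O(n^{-\eta_\ell})$ under (3), and $\eta(F)=\frac12$ under (2).

To choose $j$ from the data, measure the lack of fit near level $i$ by
$$D_i=e^{(T-i)/2}\,\frac{\operatorname{dist}(Q_n,[i-1,i+3])}{Q_n(i+3)-Q_n(i-1)},\qquad j_0\le i\le T-3,$$
with $0/0=0$. Let $\hat\jmath$ be the smallest minimiser over $j_0\le j\le T-3$ of
$$j+S_j,\qquad\text{where}\quad S_j=\max_{j\le i\le T-3}\{D_i-(i-j)\}. \tag{5}$$
Our estimator is $\tilde\theta=\tilde\theta_{\hat\jmath}$.

THEOREM 1. *Assume (1), with $k>1$.*

(i) *For each $\varepsilon>0$ there is a set of sample sizes of proportion at least $1-\varepsilon$ along which $\tilde\theta-\theta=O_p(\psi_n)$.*

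(ii) *There is a set of proportion one along which $\tilde\theta-\theta=o_p(a_n)$.*

(iii) *Along the full sequence of sample sizes, $\tilde\theta-\theta=O_p(\psi_n\log n)$.*

The distribution need not be continuous. The absence of a divergent factor in (i) is what allows us to deduce (ii), since (4) supplies no rate for $\psi_n/a_n$.

**3. Interval estimation, with $k$ and $L$ unknown.** Given $j$, let $r=r(j+1)$ and $V_l(x)=(x-X_{n,n-l+1})/(x-X_{n,n-r+1})$. Hall's likelihood equation for unknown $k$, his equation (8), may be written as $H_j(x)=0$, where
$$H_j(x)=\Big\{\frac1r\sum_{l=1}^rV_l(x)^{-1}\Big\}\Big\{1+\frac1r\sum_{l=1}^r\log V_l(x)\Big\}-1.$$
We avoid choosing among its roots by taking one Newton step. The estimator and its standard error are
$$\hat\theta_j=\tilde\theta_j-\frac{H_j(\tilde\theta_j)}{H_j'(\tilde\theta_j)},\qquad s_j=(\tilde\theta_j-Z_1)\,r^{-1/2}\,v(\tilde\nu_j),$$
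where $v(\nu)=(1-\nu)(1-2\nu)^{1/2}/\nu$. Thus $s_j^2$ estimates the variance in Hall's Theorem 6.

The level is chosen with the help of a number $\kappa\in[0,1]$, which specifies how short the interval is meant to be. Under (2) the procedure uses $n^{\kappa+o(1)}$ extremes. Put $\lambda_T=1-\max(\kappa,T^{-1/2})$ and
$$\hat g=\Big\lceil\max\Big\{j_0+\lambda_TT,\ \max_{j_0\le i\le\hat\jmath}\,(i+2\lambda_T\log_+D_i)\Big\}\Big\rceil,\qquad \bar\jmath=\hat g+\lceil\log(T-\hat g)\rceil. \tag{6}$$
Finally let $\hat\theta=\hat\theta_{\bar\jmath}$ and $s=s_{\bar\jmath}$.

When $\kappa=1$ we have $\hat g=\hat\jmath$, and (6) merely divides the number of extremes chosen in Section 2 by about its logarithm. To understand the other cases, note that a lack of fit $D_i>1$ would first have been visible at a sample size of about $n/D_i^2$. From that size onwards, (6) lets the number of extremes grow only as the $\kappa$th power of the sample size.

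THEOREM 2. *Assume (1), with $k>1$. Fix $\kappa\in[0,1]$ and put $\beta=\nu+\kappa(\frac12-\nu)$.*

(i) *Along the full sequence of sample sizes, $s=o_p(a_n)$ and*
$$s=O_p\big(n^{-\min\{\beta,\eta(F)\}+\varepsilon}\big)\quad\text{for each }\varepsilon>0.$$
*If $\kappa=1$ then also $s=O_p\{\psi_n(\log n)^{1/2}\}$.*

(ii) *There is a set of sample sizes of proportion at least $\min\{1,\eta(F)/\beta\}$ along which*
$$(\hat\theta-\theta)/s\to_{\mathscr D}N(0,1).$$

Along the set in (ii), the usual normal interval centred at $\hat\theta$ has asymptotically exact coverage. With $\kappa=0$ this set has proportion one for every $F$ satisfying (1), and the length is still negligible compared with the error of the sample maximum. With $\kappa=1$ the length adapts to $F$, and the proportion is at least $2\eta(F)\ge2/(k+1)$.

No sample sizes are lost under the classical two-term expansion.

THEOREM 3. *Suppose $1-F(\theta-x)=cx^{k+1}\{1+c'x^\ell+o(x^\ell)\}$, where $k>1$, $c>0$, $\ell>0$ and $c'\ne0$. Then the conclusions of Theorem 1(i) and Theorem 2(ii) hold along the full sequence of sample sizes.*

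**4. Lower bounds, with $k$ known.** Fix $k>1$ and $\ell\ge0$. Let $\mathcal H_\ell$ be the class of distributions having a density with
$$f(\theta-x)=(k+1)x^k\{1+o(x^\ell)\}\quad\text{as }x\downarrow0.$$
Its members satisfy (1), and also (3) when $\ell>0$. The procedures in this section are arbitrary, and may use the values of $k$ and $\ell$.

THEOREM 4. *Suppose an estimator satisfies $\check\theta_n-\theta=o_p(n^{-\eta_\ell})$ at each pure power law with exponent $k$. Then there exist $F\in\mathcal H_\ell$ and a sequence of sample sizes along which $n^{\eta_\ell}(\check\theta_n-\theta)\to_p\infty$.*

Taking $\ell=0$, we see that no estimator has error $o_p(a_n)$ along the full sequence for every $F$ satisfying (1). So one must either restrict the model, as Hall did, or allow exceptional sample sizes. For intervals we can say exactly how many exceptions are needed.

THEOREM 5. *Let $\beta>\eta_\ell$. Suppose the random intervals $I_n$ have length $O_p(n^{-\beta+\varepsilon})$, for every $\varepsilon>0$, at each pure power law with exponent $k$. Then there exists $F\in\mathcal H_\ell$ such that, for every $p>0$, the set $\{n:P_F(\theta\in I_n)\ge p\}$ has proportion at most $\eta_\ell/\beta$.*

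Since $\eta(F)\ge\eta_\ell$ on $\mathcal H_\ell$ and $\eta(F)=\frac12$ under (2), Theorems 2 and 5 give the following.

COROLLARY. *Let $k>1$, $\ell\ge0$, $\eta_\ell<\beta\le\frac12$ and $0<\alpha<1$. Consider intervals satisfying the length condition of Theorem 5. The largest proportion of sample sizes along which limiting coverage $1-\alpha$ can be guaranteed for each $F\in\mathcal H_\ell$ is $\eta_\ell/\beta$. It is attained by the procedure of Section 3 with $\kappa=(\beta-\nu)/(\frac12-\nu)$. The answer is unchanged if $\mathcal H_0$ is enlarged to the class (1), or if $\mathcal H_\ell$, $\ell>0$, is enlarged to the class (3).*

**5. Proofs.** Constants $C$ may depend on $F$, but not on $n$ or the level. Statements involving $n$ are asserted for all large $n$.

Condition (1) implies that $q(t+u)/q(t)\to e^{-\nu u}$ as $t\to\infty$. By monotonicity the convergence is uniform on $u\ge-u_0$, for each $u_0$. Hence $B(j)=o\{q(j)\}$. Also, with $\sigma_n(t)=q(t)(e^t/n)^{1/2}$ for all real $t\ge1$, we have for each $\varepsilon>0$
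$$C_\varepsilon^{-1}e^{(1/2-\nu-\varepsilon)u}\le\sigma_n(t+u)/\sigma_n(t)\le C_\varepsilon e^{(1/2-\nu+\varepsilon)u},\qquad u\ge0. \tag{7}$$

Since $\sigma_n(\log n)=a_n$, the choice $j=T-u$, with $u$ fixed and large, proves that $\psi_n=o(a_n)$. The rest of (4) follows from $a_n=n^{-\nu+o(1)}$ and $\sigma_n(j)\ge C^{-1}n^{-1/2}$. Under (3) we have $q(t)=c^{-\nu}e^{-\nu t}\{1+O(e^{-\nu\ell t})\}$, and $j=\lfloor T/(1+2\nu\ell)\rfloor$ gives $\psi_n=O(n^{-\eta_\ell})$. Under (2), take $j=j_0$.

We use two facts about proportions. First, the proportion of $\{n:\lfloor\log n\rfloor\in\mathcal T\}$ is the ordinary lower density of $\mathcal T$. Second, suppose that for each $\varepsilon>0$ a sequence $x_n$ tends to zero along a set of proportion at least $\pi-\varepsilon$. Then it tends to zero along a set of proportion at least $\pi$. Indeed, each set $\{n:|x_n|\le\varepsilon\}$ has proportion at least $\pi$, and so does $\{n:|x_n|\le\varepsilon_n\}$ if $\varepsilon_n$ decreases to zero slowly enough. We call this the *diagonal argument*.

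PROOF OF THEOREM 1. Put $b_i=\operatorname{dist}(Q,[i,i+2])$. Constants are uniform limits of members of $\mathcal P$, so $b_i\le q(i)$. Also $b_i\le B(i)=o\{q(i)\}$.

LEMMA 1. *There is an $i_0\ge1$ such that for $i_0\le j\le l$,*
$$\operatorname{dist}(Q,[j,l+2])\le C\sum_{i=j}^{l}b_i,\qquad B(j)\le C\Big\{\sum_{i=j}^{l-1}b_i+B(l)\Big\}. \tag{8}$$
*In particular $B(j)\le C\sum_{i\ge j}b_i$.*

PROOF. The rescaling $g\mapsto\{g(i+u)-\theta\}/q(i)$ preserves $\mathcal P$, and the rescaled $Q$ tends uniformly on $u\ge0$ to $-e^{-\nu u}$. The parameters of $\vartheta-ae^{-\mu u}$ are determined by its values at three fixed, equally spaced points. The formulae for them are smooth near the values taken by $-e^{-\nu u}$. Conversely, $\vartheta-ae^{-\mu u}$ is Lipschitz in $(\vartheta,a,\mu)$ near $(0,1,\nu)$, uniformly in $u\ge0$. Hence there is a $\delta>0$ such that, if $i$ is large and $P,\bar P\in\mathcal P$ are both within $\delta q(i)$ of $Q$ on $[i,i+1]$, then
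$$\sup_{[i,\infty)}|P-\bar P|\le C\sup_{[i,i+1]}|P-\bar P|. \tag{9}$$

For $j\le i\le l$ choose $P_i$ within $b_i+\varepsilon$ of $Q$ on $[i,i+2]$, with $\varepsilon$ small. By (9), $|P_{i-1}-P_i|\le C(b_{i-1}+b_i+2\varepsilon)$ on $[i,\infty)$. On $[i,i+2]$ write
$$Q-P_j=(Q-P_i)+(P_i-P_{i-1})+\dots+(P_{j+1}-P_j),$$
and let $\varepsilon\to0$. This proves the first inequality. For the second, choose $P_l$ within $B(l)+\varepsilon$ of $Q$ on $[l,\infty)$ instead. The last assertion follows on letting $l\to\infty$. $\square$

For $i\ge i_0$ define
$$h_i=i+2\log\{q(i)/b_i\}\in[i,\infty],\qquad d_i=e^{(T-h_i)/2}.$$
Then $h_i-i\to\infty$, and
$$d_i\sigma_n(i)\le b_i\le2d_i\sigma_n(i). \tag{10}$$
Thus $h_i$ is the logarithm of the sample size at which the lack of fit at level $i$ becomes visible.

By Rényi's (1953) representation we may take $X_{n,n-r+1}=Q(E_r)$, where $E_r=\sum_{l=r}^nY_l/l$ and the $Y_l$ are independent standard exponential variables. For $i\le T-3$ put
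$$\xi_i=\sup_{0<t\le i+3}|E_{r(t)}-t|,\qquad \zeta_i=e^{(T-i)/2}\xi_i.$$
The mean of $E_{r(t)}$ differs from $t$ by at most $e^t/n$, and $\operatorname{var}(E_r)\le2/r$. Doob's inequality therefore gives $E(\zeta_i^2)\le C$.

LEMMA 2. *For $j_0\le i\le T-3$,*
$$D_i\le C\Big(\zeta_i+\sum_{|l-i|\le2}d_l\Big),\qquad d_i\le C(\zeta_i+D_i). \tag{11}$$
*There is a $\delta>0$ such that, whenever $\xi_i\le\delta$,*
$$|\tilde\theta_i-\theta|\le C\{B(i)+\sigma_n(i)\zeta_i\}. \tag{12}$$

PROOF. Both $D_i$ and $d_i$ are at most $e^{(T-i)/2}$, so (11) holds if $\xi_i>\frac12$. Suppose $\xi_i\le\frac12$. The denominator of $D_i$ then lies between $Q(i+\frac52)-Q(i-\frac12)$ and $q(i-\frac32)$, and so is of exact order $q(i)$. Members of $\mathcal P$ are increasing and concave. Consequently, if $P$ rises by at most $Cq(i)$ over an interval of length $\frac12$, then $P'\le2Cq(i)$ to the right of that interval.

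Let $P$ be within $\epsilon\le Cq(i)$ of $Q$ on $[i-2,i+4]$. Since $Q_n(t)=Q(E_{r(t)})$, the bound on $P'$ gives
$$|Q_n-P|\le\epsilon+Cq(i)\xi_i\quad\text{on }[i-1,i+3].$$
Taking the infimum over $P$ and using (8) proves the first part of (11).

Next let $P$ be within $\epsilon\le Cq(i)$ of $Q_n$ on $[i-1,i+3]$. For $t\in[i,i+2]$, monotonicity gives $Q_n(t-\xi_i)\le Q(t)\le Q_n(t+\xi_i)$. Hence $|Q-P|\le\epsilon+Cq(i)\xi_i$ there, which proves the second part.

Finally let $P$ be within $\epsilon$ of $Q$ on $[i,\infty)$, with $\epsilon$ just above $B(i)$. Then $|P(\infty)-\theta|\le\epsilon$, and $|Q_n(i+l)-P(i+l)|\le\epsilon+Cq(i)\xi_i$ for $l=1,2,3$. The three-point formula returns $P(\infty)$ when applied to $P$, and after rescaling it is Lipschitz near the values of $-e^{-\nu u}$. This proves (12). $\square$

For each integer $U$ let
$$J(U)=\max\{i\ge i_0:h_i\le U\},\qquad \max\emptyset=0.$$
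This is the highest level at which a lack of fit is visible. The function $J$ is nondecreasing, $J(T)\le T$, and $T-J(T)\to\infty$. Put $J^*=\max\{J(T)+3,j_0\}$.

Given $M\ge1$, call $T$ *regular* if $J(T)-J(T-u)\le Mu$ for all integers $u\ge1$. Then
$$\#\{1\le T\le T_1:\ T\text{ is not regular}\}\le T_1/M. \tag{13}$$
To see this, take the largest irregular $T\le T_1$ and an interval $(T-u,T]$ over which $J$ rises by more than $Mu$. Repeat with the largest irregular integer not exceeding $T-u$, and so on. The intervals are disjoint, they cover the irregular integers, and their total length is at most $J(T_1)/M$.

For $\Lambda\ge1$ define the event
$$\mathcal E=\{\zeta_i\le\Lambda(1+|i-J^*|)^{3/4}\ \text{ for all }j_0\le i\le T-3\}.$$
Chebyshev's inequality gives $P(\mathcal E^c)\le C/\Lambda^2$. Below, constants $K\ge1$ may depend on $F$ and $\Lambda$, and constants $K_M$ on $M$ as well.

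LEMMA 3. *Put $m=\max(J^*-\hat\jmath,0)$. The following hold on $\mathcal E$.*

(a) *$\hat\jmath\le J^*+K$, and $d_i\le K(1+m)$ for all $i\ge\hat\jmath$.*

(b) *The value of $\hat\jmath$ is unchanged if all $D_i$ with $i>J^*+K$ are replaced by zero.*

(c) *If $T$ is regular then $m\le K_M$.*

PROOF. We have $d_l<1$ for $l>J(T)$. So (11) gives a constant $K_0$ such that
$$D_i\le K_0+\tfrac12(i-J^*),\qquad i\ge J^*. \tag{14}$$
Thus $S_{J^*}\le K_0$, and $\hat\jmath+S_{\hat\jmath}\le J^*+K_0$. As $S_{\hat\jmath}\ge0$, it follows that $\hat\jmath\le J^*+K_0$. For $\hat\jmath\le i\le J^*$ we have $D_i\le S_{\hat\jmath}+m\le2m+K_0$, and (11) completes the proof of (a).

Replace $D_i$ by zero for $i>J^*+4K_0$. The bound (14) persists, so the new minimiser is also at most $J^*+K_0$. If $j\le J^*+K_0$ and $i>J^*+4K_0$, then $D_i-(i-j)<0$ both before and after the replacement. Hence $S_j$ is unchanged for these $j$, which proves (b).

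For (c) suppose $m>0$, so that $J^*=J(T)+3$. Let $u$ be the least integer exceeding $2\log\{K(1+m)\}$. By (a), $h_i>T-u$ for all $i\ge\hat\jmath$. Therefore $J(T-u)<\hat\jmath=J(T)+3-m$. Regularity now gives
$$m<3+M[1+2\log\{K(1+m)\}],$$
so $m$ is bounded. $\square$

Let $j^\dagger$ attain the minimum defining $\psi_n$. We claim that
$$\sigma_n(J^*)\le C\psi_n. \tag{15}$$
If $J^*\le j^\dagger+3$ this follows from (7). Otherwise $J(T)=J^*-3>j^\dagger$ and $d_{J(T)}\ge1$. Then (7) and (10) give $\sigma_n(J^*)\le Cb_{J(T)}\le CB(j^\dagger)$.

Now work on $\mathcal E$. If $\hat\jmath\ge j^\dagger$ then $B(\hat\jmath)\le\psi_n$. Otherwise (8), (10), Lemma 3(a) and the geometric growth in (7) give
$$B(\hat\jmath)\le K(1+m)\sum_{\hat\jmath\le i<j^\dagger}\sigma_n(i)+CB(j^\dagger)\le K(1+m)\psi_n.$$
Since $\hat\jmath\le J^*+K$, the definition of $\mathcal E$ and (7) also give
$$\sigma_n(\hat\jmath)\zeta_{\hat\jmath}\le K\sigma_n(J^*),\qquad \xi_{\hat\jmath}\le Ke^{(J^*-T)/2}\to0.$$
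By (12) and (15), therefore, $|\tilde\theta-\theta|\le K(1+m)\psi_n$ on $\mathcal E$.

The number $\Lambda$ is arbitrary and $m\le T$, so (iii) follows. Lemma 3(c) and (13) give (i). Part (ii) follows from (i), (4) and the diagonal argument. $\square$

PROOF OF THEOREM 2. The population versions of $\hat g$ are
$$G(T)=\max\Big[\lambda_TT,\ \max_{i:\,h_i\le T}\{i+\lambda_T(T-h_i)\}\Big],\qquad G^*=\max\{G(T),\ j_0+\lambda_TT\}.$$
We have $J(T)\le G(T)\le T$ and $J^*\le G^*+3$. Since $\lambda_T$ is nondecreasing,
$$G(T+1)-G(T)\ge\lambda_T. \tag{16}$$
Furthermore $T-G^*\to\infty$. This follows from $(1-\lambda_T)T\ge T^{1/2}$, from $h_i-i\to\infty$, and from the identity
$$T-i-\lambda_T(T-h_i)=(h_i-i)+(1-\lambda_T)(T-h_i).$$

Put $\rho=[1-2\min\{\beta,\eta(F)\}]/(1-2\nu)$, so that $1-\kappa\le\rho\le1$. Taking logarithms in (15) gives $\limsup J(T)/T\le\rho$. For finite $h_i$ we have $i\le J(\lceil h_i\rceil)\le(\rho+\varepsilon)h_i+C_\varepsilon$. Since $\lambda_T\le\rho$, it follows that
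$$\limsup G^*/T\le\rho. \tag{17}$$

LEMMA 4. *On $\mathcal E$ we have $\hat g\le G^*+K$. If $T$ is regular then also $\hat g\ge G^*-K_M$.*

PROOF. On $\mathcal E$, the inequality $i+2\log_+\zeta_i\le J^*+K$ holds for $j_0\le i\le\hat\jmath$. For these $i$, and $|l-i|\le2$, the quantity $i+2\lambda_T\log_+d_l$ equals $i$ if $h_l>T$, and is at most $G(T)+2$ otherwise. The upper bound now follows from the first part of (11).

Let $T$ be regular. Then $\hat g\ge\hat\jmath\ge J^*-K_M$, and by definition $\hat g\ge j_0+\lambda_TT$. Consider a term $i+2\lambda_T\log d_i$ of $G(T)$, where $h_i\le T$. If $i<j_0$, it is at most $j_0+\lambda_TT$. If $i>\hat\jmath$, it is at most $J(T)+K_M$, by Lemma 3. In the remaining case the second part of (11) bounds it by $K+\max(J^*,\hat g)$. In every case it is at most $\hat g+K_M$. $\square$

Let $t_n$ be any integer sequence with $t_n\ge j_0$ and $T-t_n\to\infty$. Then $\xi_{t_n}\to_p0$. Hence, uniformly in $j_0\le j\le t_n$, we have $\{Q_n(j+l)-\theta\}/q(j)\to_p-e^{-\nu l}$ for $l=1,2,3$, and so
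$$s_j/\sigma_n(j+1)\to_pv(\nu). \tag{18}$$
The function $g+\log(T-g)$ increases for $g\le T-1$. By Lemma 4, on $\mathcal E$ we therefore have
$$\bar\jmath\le t_n:=\lceil G^*+K+\log(T-G^*)\rceil.$$
From (7), $\sigma_n(t_n)=o(a_n)$ and $\sigma_n(t_n)\le KT^{1/2}\sigma_n(G^*)$. Together with (17) and (18), these bounds prove the first two assertions of (i). When $\kappa=1$ we have $G^*\le J^*$, and (15) proves the third.

The next lemma identifies the sample sizes at which no invisible lack of fit can matter. Fix $\gamma$ with $1<\gamma<1/(1-2\nu)$, and allow $K_M$ to depend on $\gamma$. Call $T$ *good* if
$$G(T+u)-G(T)\le\gamma u+M\quad\text{for all integers }u\ge0.$$

LEMMA 5. *The good integers have lower density at least $(\gamma-\rho)/(\gamma-1+\kappa)$. If $T$ is good, then $B(j)\le K_M\sigma_n(G^*)$ for every integer $j>G^*$.*

PROOF. The first assertion is Pliss's argument. Let $\phi(T)=\gamma T-G(T)$ and $\phi_*(T)=\min_{U\ge T}\phi(U)$. By (17), $\liminf\phi_*(T)/T\ge\gamma-\rho$. If $\phi_*(T+1)>\phi_*(T)$, then $\phi_*(T)=\phi(T)$. In that case $T$ is good, and (16) gives
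$$\phi_*(T+1)-\phi_*(T)\le\phi(T+1)-\phi(T)\le\gamma-\lambda_T.$$
Sum these increments and use $\lambda_T\to1-\kappa$.

Now let $T$ be good and $i>G^*$. Then $i>J(T)$, so $h_i>T$. If $h_i$ is finite,
$$i\le J(\lceil h_i\rceil)\le G(\lceil h_i\rceil)\le G^*+\gamma(h_i+1-T)+M.$$
Hence $d_i\le K_M\exp\{-(i-G^*)/(2\gamma)\}$, and this also holds if $h_i=\infty$. Because $1/(2\gamma)>\frac12-\nu$, relations (7) and (10) give $\sum_{i>G^*}b_i\le K_M\sigma_n(G^*)$. Apply Lemma 1. $\square$

LEMMA 6. *Along any sequence of sample sizes, let $j=j_n\ge j_0$ be nonrandom, with $T-j\to\infty$ and $B(j)=o\{\sigma_n(j)\}$. Put $r=r(j+1)$. Then*
$$(\hat\theta_j-\theta)/s_j=W_{nj}+o_p(1),$$
*where $W_{nj}$ is a function of $Y_1,\dots,Y_{r-1}$ and $W_{nj}\to_{\mathscr D}N(0,1)$.*

PROOF. Choose $\vartheta-ae^{-\mu t}$, depending on $n$, within $o\{\sigma_n(j)\}$ of $Q$ on $[j,\infty)$. As in Lemma 1, $\mu\to\nu$ and $ae^{-\mu j}/q(j)\to1$. Put $\tau=ae^{-\mu E_r}$ and $U_l=e^{E_r-E_l}$. Since $E_r=j+1+o_p(1)$, we have $\tau/q(j+1)\to_p1$ and
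$$\theta-X_{n,n-l+1}=\tau(U_l^\mu+e_l),\qquad \max_{l\le r}|e_l|=o_p(r^{-1/2}).$$
Here $U_r=1$, while $U_1,\dots,U_{r-1}$ are uniform order statistics depending only on $Y_1,\dots,Y_{r-1}$.

For $x=\theta+\tau z$,
$$V_l(x)=\frac{U_l^\mu+e_l+z}{1+e_r+z},\qquad \tau V_l'(x)=\frac{1-V_l(x)}{1+e_r+z}.$$
As $\nu<\frac12$, we have $r^{-1/2}/U_1^\mu\to_p0$. Thus $V_l(x)/U_l^\mu\to_p1$, uniformly in $l\le r$ and in $|z|\le Ar^{-1/2}$, for each fixed $A$. The law of large numbers and monotonicity in $\mu$ give
$$r^{-1}\sum U_l^{-\mu}\to_p\frac1{1-\nu},\qquad r^{-1}\sum U_l^{-2\mu}\to_p\frac1{1-2\nu},\qquad r^{-1}\sum\log U_l^\mu\to_p-\nu.$$
Consequently, uniformly in the same range of $z$,
$$\tau H_j'(x)\to_p-\frac{\nu}{1-2\nu}+\frac{\nu}{(1-\nu)^2}=-\frac{\nu^3}{(1-\nu)^2(1-2\nu)}. \tag{19}$$

Setting all $e_l$ equal to zero changes $H_j(\theta)$ by $O_p(\max|e_l|\cdot r^{-1}\sum U_l^{-2\mu})=o_p(r^{-1/2})$. Linearising the product in $H_j$ therefore gives
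$$H_j(\theta)=\frac1r\sum_{l<r}\omega(U_l)+o_p(r^{-1/2}),\qquad \omega(u)=(1-\mu)u^{-\mu}-1+\frac{\mu(1+\log u)}{1-\mu}.$$
For uniform $U$, the variable $\omega(U)$ has mean zero, variance $\mu^4/\{(1-\mu)^2(1-2\mu)\}$, and a bounded absolute moment of some order greater than two. Let $W_{nj}$ be the standardised sum of the $\omega(U_l)$, $l<r$. It is asymptotically normal by Lyapunov's theorem.

By (12), $\tilde\theta_j-\theta=O_p(\tau r^{-1/2})$. The mean value theorem and (19) now yield
$$\hat\theta_j-\theta=\tau r^{-1/2}\{v(\nu)W_{nj}+o_p(1)\},$$
and (18) completes the proof. $\square$

To prove (ii), let $n\to\infty$ through values for which $T$ is both regular and good. By Lemma 4, on $\mathcal E$ the variable $\hat g$ equals one of the nonrandom numbers $g_l=\lfloor G^*\rfloor+l$, $|l|\le K_M$. The corresponding levels $j(l)=g_l+\lceil\log(T-g_l)\rceil$ satisfy $j(l)-G^*\to\infty$ and $T-j(l)\to\infty$. Lemma 5 and (7) give $B\{j(l)\}=o[\sigma_n\{j(l)\}]$. So Lemma 6 applies to each of these finitely many sequences.

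Let $g'$ be the value of $\hat g$ computed after replacing $D_i$ by zero for $i>J^*+K$. By Lemma 3, $g'=\hat g$ on $\mathcal E$. The variable $g'$ depends only on those $Y_i$ with $i\ge r(J^*+K+3)$. For large $n$ it is therefore independent of each $W_{n,j(l)}$. Splitting according to the value of $g'$, we obtain for every $x$
$$\limsup\big|P\{(\hat\theta-\theta)/s\le x\}-\Phi(x)\big|\le C/\Lambda^2,$$
where $\Phi$ is the standard normal distribution function. Let $\Lambda\to\infty$.

By (13) and Lemma 5, we have proved asymptotic normality along a set of proportion at least $(\gamma-\rho)/(\gamma-1+\kappa)-1/M$. As $M\to\infty$ and $\gamma\uparrow1/(1-2\nu)$, this bound tends to
$$\frac{1-\rho(1-2\nu)}{1-(1-\kappa)(1-2\nu)}=\frac{\min\{\beta,\eta(F)\}}{\beta}.$$
Apply the diagonal argument to the Kolmogorov distance from $\Phi$. $\square$

PROOF OF THEOREM 3. Here $q(t)=c^{-\nu}e^{-\nu t}[1+\{c''+o(1)\}e^{-\nu\ell t}]$, with $c''\ne0$. After an affine transformation, $Q(i+u)$ on $0\le u\le2$ equals
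$$-e^{-\nu u}-\epsilon_i\{e^{-\nu(1+\ell)u}+o(1)\},\qquad \epsilon_i=c''e^{-\nu\ell i}.$$
Suppose that, along a subsequence, members of $\mathcal P$ were within $o(|\epsilon_i|)$ of this function. Their parameters would be within $O(|\epsilon_i|)$ of $(0,1,\nu)$. Taylor expansion would then place $e^{-\nu(1+\ell)u}$ in the linear span of $1$, $e^{-\nu u}$ and $ue^{-\nu u}$, which is false.

Thus $b_i/q(i)$ is of exact order $e^{-\nu\ell i}$, and $h_i=i/\rho_0+O(1)$, where $\rho_0=1/(1+2\nu\ell)$. It follows that
$$J(T)=\rho_0T+O(1),\qquad G(T)=\max(\rho_0T,\lambda_TT)+O(1).$$
Both $\rho_0T$ and $\lambda_TT$ have increments at most one. So every $T$ is regular and good when $M$ is large, and the preceding proofs apply to the full sequence. $\square$

PROOF OF THEOREMS 4 AND 5. We use comparisons of nearby distributions, as in Brown and Low (1996) and Low (1997), and accumulate them in a single $F$. Müller (2007) found a fragility similar to Theorem 4 in the estimation of long-run variances.

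Let $\varphi$ be smooth and nondecreasing, equal to zero on $(-\infty,0]$ and to one on $[1,\infty)$. Define quantile functions, on the same scale as $Q$, by
$$R_0(t)=-e^{-\nu t},\qquad R_i(t)=R_{i-1}(t)-z_ie^{-\nu(1+\ell)t_i}\varphi(t-t_i).$$
Here $t_0=0$, $t_i\ge t_{i-1}+1$ and $0<z_i\le\varepsilon_i=2^{-i}\varepsilon_0$. If $\varepsilon_0<1$ is small enough, each $R_i$ has a positive derivative. Its distribution $F_i$ is a pure power law with $c=1$. Denote its endpoint by $\theta_i$, and write $P_i$ for probabilities under $F_i$.

Let $F$ have quantile function $Q=\lim R_i$ and endpoint $\theta=\lim\theta_i$. Only perturbations with $t_i>t-1$ affect $q(t)$ and $Q'(t)$. Hence
$$q(t)=e^{-\nu t}\{1+o(e^{-\nu\ell t})\},\qquad Q'(t)=\nu e^{-\nu t}\{1+o(e^{-\nu\ell t})\}.$$
Since $f\{Q(t)\}=e^{-t}/Q'(t)$, it follows that $F\in\mathcal H_\ell$.

The laws of a sample of size $n$ under $F$ and $F_i$ differ in total variation by at most $ne^{-t_{i+1}}$. Also $0\le\theta_i-\theta\le e^{-\nu t_{i+1}}$. Once stage $i$ is complete, we can therefore make the effect of all later stages as small as we please by taking $t_{i+1}$ large.

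Put $N_i=\exp\{(1+2\nu\ell)t_i\}$. We claim that
$$\theta_{i-1}-\theta_i=z_iN_i^{-\eta_\ell},\qquad \int(dF_i/dF_{i-1}-1)^2\,dF_{i-1}\le Cz_i^2/N_i, \tag{20}$$
where $C$ now depends only on $k$ and $\varphi$. The first relation is immediate. For the second, note that the two distributions agree below a point which both exceed with probability $e^{-t_i}$. After an affine transformation, the conditional laws above that point have quantile functions $-e^{-\nu u}-w\varphi(u)$, with $w=0$ and $w=z_ie^{-\nu\ell t_i}$ respectively.

Let $p_w$ be the corresponding density. On $[-1,-e^{-\nu}]$ it is a smooth function of $(x,w)$, and on $[-e^{-\nu},0]$ it equals $(k+1)(-x-w)_+^k$. So $|p_w(x)-p_0(x)|\le Cw|x|^{k-1}$, while $p_0(x)=(k+1)|x|^k$. Since $k>1$, we obtain $\int(p_w-p_0)^2/p_0\le Cw^2$. This proves (20).

For an event $A$ determined by $n$ observations, (20) and the Cauchy–Schwarz inequality give
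$$P_i(A)^2\le P_{i-1}(A)\exp(Cnz_i^2/N_i) \tag{21}$$
and
$$|P_i(A)-P_{i-1}(A)|\le Cz_i\qquad\text{if }n\le N_i. \tag{22}$$

For Theorem 4 take $z_i=\varepsilon_i$ and $n_i=\lceil N_i\{(i+1)/\varepsilon_i\}^{1/\eta_\ell}\rceil$. Then $\theta_{i-1}-\theta_i\ge(i+1)n_i^{-\eta_\ell}$. Let
$$A_i=\{\check\theta_{n_i}<\theta_{i-1}-n_i^{-\eta_\ell}\}.$$
As $t_i\to\infty$ with the earlier stages fixed, $P_{i-1}(A_i)\to0$ by hypothesis, while the exponential in (21) stays bounded. Choose $t_i$ so large that $P_i(A_i)\le1/i$, and require $t_{i+1}$ to be so large that $P_F(A_i)\le2/i$. Outside $A_i$ we have $n_i^{\eta_\ell}(\check\theta_{n_i}-\theta)\ge i$. This proves Theorem 4.

For Theorem 5 consider at stage $i$ the candidates $z_i=l\varepsilon_i/i$, $1\le l\le i$. Their endpoints are $\theta_{i-1}-l\delta_i$, where $\delta_i=\varepsilon_iN_i^{-\eta_\ell}/i$. Let $A_{nl}$ be the event that $I_n$ contains a point within $\delta_i/4$ of the $l$th endpoint, and let
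$$\mathcal R_i=\{n:\ N_i^{\eta_\ell/\beta+1/i}\le n\le N_i\}.$$
By the length condition at $F_{i-1}$, we may take $t_i$ so large that $P_{i-1}(|I_n|\ge\delta_i/2)\le1/i$ for all $n\in\mathcal R_i$. When $|I_n|<\delta_i/2$, at most one of the events $A_{nl}$ occurs. Hence $\sum_lP_{i-1}(A_{nl})\le2$ on $\mathcal R_i$, and some $l$ satisfies
$$\sum_{n\in\mathcal R_i}n^{-1}P_{i-1}(A_{nl})\le\frac2i\sum_{n\in\mathcal R_i}n^{-1}.$$
Use this $l$ to define $z_i$. Require $t_{i+1}$ to be so large that $\theta_i-\theta\le\delta_i/4$ and $N_ie^{-t_{i+1}}\le1/i$. Then (22) gives, for $n\in\mathcal R_i$,
$$P_F(\theta\in I_n)\le P_F(A_{nl})\le P_{i-1}(A_{nl})+C\varepsilon_i+1/i.$$
Therefore $\sum_{n\in\mathcal R_i}n^{-1}P_F(\theta\in I_n)=o(\log N_i)$. For every $p>0$ it follows that
$$\sum_{n\le N_i:\ P_F(\theta\in I_n)\ge p}n^{-1}\le\{\eta_\ell/\beta+o(1)\}\log N_i,$$
which proves Theorem 5. $\square$
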